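# A Short Proof of Efficiency for Targeted Learning Under a Cost Constraint

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the largest mean outcome attainable by assigning a binary intervention on the basis of covariates, when the expected cost of the assignment may not exceed a budget. Toth and van der Laan (2018) give a targeted minimum loss-based estimator (TMLE) of this value for interventions on an instrument. Their main result, Theorem 2, says that the estimator is regular, asymptotically linear and efficient. It assumes positivity, no ties near the optimal cutoff, a locally invertible cost curve, and the usual remainder and empirical process conditions. These are their (A1)–(A4) and (C1)–(C6), recalled below.

We give a short proof under the same hypotheses. It includes proofs of the two results on which the theorem rests: the form of the optimal rule (their Lemma 2) and the canonical gradient (their Theorem 1).

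**Where the difficulty lies.** Asymptotic linearity follows quickly from (C1)–(C6). The substance of the theorem is regularity and efficiency, which require differentiating the optimal value along a path of distributions $P_t$. As $t$ varies, the ranking of individuals, the cutoff and the set of affordable rules all move.

**The simplification.** We never solve the optimization problem at $P_t$. One expansion, valid for all rules at once, bounds the value from both sides:

1. For the upper bound, we charge every rule for its spending at the *unperturbed* Lagrange multiplier.
2. For the lower bound, we use the rule that is optimal for the *unperturbed* distribution at a slightly shifted budget.

Each bound takes a few lines, and the only limit theorem needed is dominated convergence.

**Paths.** Toth and van der Laan do not name a class of paths in their chapter. We work with the customary bounded tilts of the true distribution, which generate the tangent space and require no bound on the cost. Section 5.5 extends the result, under (C1), to all Hellinger differentiable paths on which the cost has bounded second moment. For a bounded cost, this is every Hellinger differentiable path.

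## 2 Prior Work

Toth and van der Laan (2018) defer their proofs to Toth (2016) and take their assumptions from Luedtke and van der Laan (2016a, b). The closest results are those of Luedtke and van der Laan (2016a) for unit costs, and of Qiu et al. (2021, 2022) for instruments and for random costs with unknown mean. The differentiability arguments in these three papers follow the optimal rule along the path. They compare the perturbed and unperturbed cost curves, deduce a rate for the perturbed cutoff, and then control the set on which the two optimal rules disagree. Our proof omits all of this analysis of the perturbed problem.

Feng et al. (2024) prove Hadamard differentiability of constrained allocation values by geometric measure theory, assuming a covariate density and smooth regression functions. Kallus (2023) uses a dual representation for inference on a closely related unit-cost functional. Khandamiryan and Semenova (2026) and Park et al. (2026) give envelope arguments for optimal values that have no budget linking the covariate strata. One can also approach the constrained problem through envelope theorems for saddle points (Gol'shtein 1972; Milgrom and Segal 2002). That route calls for strong duality in the perturbed problems and control of their solutions. We need neither.

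Several ingredients below are borrowed:

- Lemma 1 is the Neyman–Pearson, or fractional knapsack, argument (Dantzig 1957).
- Identity (4) is the double robustness identity for the augmented weighting of Robins et al. (1994).
- Pairing a Lagrangian bound with a feasible perturbation is a standard device in optimization (Bonnans and Shapiro 2000).
- The dominated convergence step in our upper bound is that of Luedtke and van der Laan (2016b) for the unconstrained problem.
- Section 5.4 is the standard TMLE argument (van der Laan and Rose 2011).

Our contribution is the proof of differentiability in Sect. 5.1.

## 3 Model and Problem

We observe $n$ independent copies of $O=(W,Z,A,Y)\sim P_0$. Here $W$ denotes covariates, $Z\in\{0,1\}$ the instrument, and $A$ the treatment received. The outcome $Y$ is scaled to $[0,1]$, as in Toth and van der Laan (2018). Decisions may depend on a fixed function $V$ of $W$. Setting $Z=z$ has a known cost $c(z)=c_T(z,W)$, which is $P_0$-integrable.

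**Notation.** Write $Pf=E_Pf(O)$ and let $P_n$ be the empirical distribution. Suppressing the argument $W$, put
$$g_P(z)=\Pr\nolimits_P(Z=z\mid W),\qquad \mu_P(z)=E_P(Y\mid Z=z,W).$$
Subscripts $0$ and $t$ on these functions refer to $P_0$ and $P_t$. A *rule* is a measurable function $d=d(V)\in[0,1]$, the probability of setting $Z=1$. For any quantity $f(z)$ indexed by $z\in\{0,1\}$, write $f(d)=d\,f(1)+(1-d)f(0)$.

**Statistical model.** Assumption (A1) says that $Z$ is a valid instrument, and gives the parameter below its causal meaning. For binary $Z$, the resulting model $\mathcal M$ restricts the law of $W$ and the law of $(A,Y)$ given $(Z,W)$ only through the relevance condition
$$E_P(A\mid Z=1,W)\ne E_P(A\mid Z=0,W)\quad\text{a.s.}$$
The function $g_0$ may be known or unknown.

**Parameter of interest.** For a budget $K$, let
$$\Psi_d(P)=P\mu_P(d),\qquad \Psi(P)=\sup\{\Psi_d(P):Pc(d)\le K\}.$$
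The supremum may run over all rules or over deterministic rules only. The proof covers both readings.

**Paths and gradients.** Until Sect. 5.5, a *path* with *score* $s$ is a family $P_t\in\mathcal M$, for $t$ near $0$, such that
$$dP_t=(1+ts_t)\,dP_0,$$
where the $s_t$ are uniformly bounded and $s_t\to s$ a.s. as $t\to0$. In particular $P_0s=0$.

A mean-zero $D\in L^2(P_0)$ is a *gradient* if $\Psi(P_t)=\Psi(P_0)+tP_0[Ds]+o(t)$ along every path. It is *canonical* if it lies in the closed linear span of the scores. An estimator $\psi_n$ is *regular* if $\sqrt n\{\psi_n-\Psi(P_{\theta/\sqrt n})\}$ has, under sampling from $P_{\theta/\sqrt n}$, the same limit law for every path and every real $\theta$.

## 4 Closed-Form Optimal Rule and Assumptions

Define the mean gain and the mean added cost in a stratum by
$$\mu_b=E_0[\mu_0(1)-\mu_0(0)\mid V],\qquad c_b=E_0[c(1)-c(0)\mid V].$$
As in Toth and van der Laan (2018), $c_b\ge0$ and strata are ranked by $T=\mu_b/c_b\in[-\infty,\infty]$. This definition presupposes that $0/0$ has probability zero. Let
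$$S(x)=P_0[I(T\ge x)\,c_b],\qquad \kappa=K-P_0c(0).$$
Thus $S$ is nonincreasing, and the rule $I(T\ge x)$ has expected cost $K+S(x)-\kappa$.

**Assumptions (A2)–(A4).**

**(A2)** $0<g_0(1)<1$ a.s.

**(A3)** $S$ has a Lipschitz inverse $S^{-1}$ on a neighborhood of $\kappa$, and $S$ is Lipschitz near $S^{-1}(\kappa)$.

**(A4)** $\Pr_0(T=x)=0$ for all $x$ near $\tau_0=\max\{S^{-1}(\kappa),0\}$.

For $y$ near $\kappa$, put $\tau(y)=\max\{S^{-1}(y),0\}$, so that $\tau(\kappa)=\tau_0$. Since $S$ is nonincreasing,
$$S(\tau(y))=\min\{y,S(0)\},\qquad\text{and}\qquad S(\tau(y))=y\ \text{ if }\tau(y)>0.\tag{1}$$

Let $d_0=I(T\ge\tau_0)$, and let $B=\mu_b-\tau_0c_b$ be the gain net of cost. It has the sign of $T-\tau_0$. Hence $B\ne0$ a.s. by (A4), and every rule $d$ satisfies
$$(d-d_0)B=-|d-d_0|\,|B|.\tag{2}$$

**Lemma 1** *Assume (A2)–(A4). Then $d_0$ is optimal at $P_0$, and for every rule $d$,*
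$$\Psi_d(P_0)-\tau_0\{P_0c(d)-K\}=\Psi(P_0)+P_0[(d-d_0)B].\tag{3}$$

*Proof.* By (1) with $y=\kappa$, the rule $d_0$ is feasible and $\tau_0\{P_0c(d_0)-K\}=0$. Conditioning on $V$ gives
$$\Psi_d(P_0)-\Psi_{d_0}(P_0)=P_0[(d-d_0)\mu_b],\qquad P_0c(d)-P_0c(d_0)=P_0[(d-d_0)c_b].$$
This proves (3) with $\Psi_{d_0}(P_0)$ in place of $\Psi(P_0)$. By (2) and $\tau_0\ge0$, every feasible $d$ then has $\Psi_d(P_0)\le\Psi_{d_0}(P_0)$. So $\Psi_{d_0}(P_0)=\Psi(P_0)$. ∎

## 5 TMLE for the Optimal Intent-to-Treat Value

### 5.1 Canonical Gradient

For $P$ with $0<g_P(1)<1$, define
$$\phi_P(z)=\frac{I(Z=z)}{g_P(z)}\{Y-\mu_P(z)\}+\mu_P(z),$$
$$D(d,P)=\phi_P(d)-\Psi_d(P)-\tau_0\{c(d)-K\},\qquad D_0=D(d_0,P_0).$$
For deterministic $d$, this is the function $D^*(d,\tau_0,P)$ of Toth and van der Laan. (Their display (1.4) prints $\Pr_P(Z=1\mid W)$ in the denominator. The probability of the assigned arm is meant, as their remainder $R_1$ shows.)

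Conditioning on $W$ under a second distribution $Q$ gives
$$Q\phi_P(d)=\Psi_d(Q)+Q\,r_{P,Q}(d),\qquad r_{P,Q}(z)=\Big(1-\frac{g_Q(z)}{g_P(z)}\Big)\{\mu_P(z)-\mu_Q(z)\}.\tag{4}$$
In particular, (3) and (4) give $P_0D_0=0$.

**Lemma 2** *Assume (A2). Along any path, uniformly over all rules $d$,*
$$\Psi_d(P_t)=\Psi_d(P_0)+tP_0[\phi_0(d)s]+o(t),\qquad P_tc(d)=P_0c(d)+tP_0[c(d)s]+o(t).$$

*Proof.* The function $F=\sum_z(|\phi_0(z)|+|c(z)|)$ is integrable, because $P_0[I(Z=z)/g_0(z)]=1$. Hence $P_0[F|s_t-s|]\to0$, and
$$\sup_{|f|\le F}\big|P_tf-P_0f-tP_0[fs]\big|=o(t).\tag{5}$$
Taking $f=c(d)$ gives the second claim.

The density ratio $dP_t/dP_0$ is uniformly $1+O(t)$, and therefore so are its conditional versions. Both factors of $r_{P_0,P_t}(z)$ are thus uniformly $O(t)$, and (4) gives
$$\sup_d|\Psi_d(P_t)-P_t\phi_0(d)|=O(t^2).\tag{6}$$
Taking $f=\phi_0(d)$ in (5) now gives the first claim. ∎

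**Theorem 1** *Assume (A1)–(A4). Along every path,*
$$\Psi(P_t)=\Psi(P_0)+tP_0[D_0s]+o(t).$$
*If $D_0$ has finite variance, as any gradient must, then it is the canonical gradient.*

*Proof.* Let $h=[\phi_0(1)-\phi_0(0)-\tau_0\{c(1)-c(0)\}]\,s$, an integrable function. Since $P_0s=0$,
$$P_0[\{\phi_0(d)-\tau_0c(d)\}s]=P_0[D_0s]+P_0[(d-d_0)h].$$
Lemmas 1 and 2 therefore give, uniformly in $d$,
$$\Psi_d(P_t)-\Psi(P_0)-tP_0[D_0s]=\tau_0\{P_tc(d)-K\}+P_0[(d-d_0)(B+th)]+o(t).\tag{7}$$

*Upper bound.* If $d$ is feasible at $P_t$, the first term on the right of (7) is nonpositive. By (2), the second is at most
$$P_0(|th|-|B|)_+\le|t|\,P_0\big[|h|\,I(|B|<|th|)\big].$$
This bound does not depend on $d$. It is $o(t)$ by dominated convergence, since $B\ne0$ a.s.

*Lower bound.* Fix $\varepsilon>0$. Shift the budget by the first-order change in the cost of $d_0$, keep a reserve of $\varepsilon|t|$, and use the corresponding cutoff rule:
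$$y_t=\kappa-tP_0[c(d_0)s]-\varepsilon|t|,\qquad x_t=\tau(y_t),\qquad e_t=I(T\ge x_t).$$
By (A3), $x_t\to\tau_0$, so $e_t\to d_0$ a.s. by (A4). Lemma 2 and dominated convergence give
$$P_tc(e_t)-K=S(x_t)-y_t-\varepsilon|t|+o(t).$$
By (1), $S(x_t)\le y_t$, with equality for small $t$ if $\tau_0>0$. So $e_t$ is feasible at $P_t$ for small $t$, and for $d=e_t$ the first term on the right of (7) is $-\tau_0\varepsilon|t|+o(t)$.

The second term is $o(t)$. Indeed, $P_0[(e_t-d_0)h]\to0$ by dominated convergence. Where $e_t\ne d_0$, the ratio $T$ lies between $x_t$ and $\tau_0$, so $|B|\le|x_t-\tau_0|\,c_b$ there. Using (1) again,
$$P_0|(e_t-d_0)B|\le|x_t-\tau_0|\,|S(x_t)-S(\tau_0)|\le|x_t-\tau_0|\,|y_t-\kappa|=o(t).$$

The two bounds show that
$$-\tau_0\varepsilon|t|+o(t)\le\Psi(P_t)-\Psi(P_0)-tP_0[D_0s]\le o(t).$$
As $\varepsilon$ is arbitrary, the expansion follows. The upper bound covers all rules and $e_t$ is deterministic, so the expansion holds for both readings of $\Psi$.

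*The gradient is canonical.* Write $D_0=u_0+v_0$ with $v_0=\phi_0(d_0)-\mu_0(d_0)$. Then $E_0(v_0\mid Z,W)=0$, and $u_0$ is a mean-zero function of $W$. Both are square integrable if $D_0$ is. Truncating and recentering approximates them in $L^2(P_0)$ by bounded functions $u,v$ with the same two properties. The path $(1+tu)(1+tv)\,dP_0$ has score $u+v$ and leaves $g_0$ unchanged.[^1] So $D_0$ is a limit of scores, whether or not $g_0$ is known. ∎

[^1]: This path can be kept inside $\mathcal M$. For each $W$, the contrast $E_t(A\mid Z=1,W)-E_t(A\mid Z=0,W)$ is affine in $t$ and nonzero at $t=0$, so it vanishes for at most one $t$. Relevance can therefore fail with positive probability for only countably many $t$. Replacing each such $t$ by an admissible value within $t^2$ of it does not change the score.

### 5.2 The Estimator

The TMLE starts from estimates $\mu_n$ and $g_n$, and builds a deterministic rule $d_n$ by the empirical version of Sect. 4. It updates $\mu_n$ to $\mu_n^*$ by a logistic regression of $Y$ with offset $\operatorname{logit}\mu_n(Z)$ and covariate $I(Z=d_n)/g_n(Z)$. Let $P_n^*$ have components $\mu_n^*$, $g_n$ and the empirical law of $W$. The estimator is
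$$\Psi_n^*=\Psi_{d_n}(P_n^*)=P_n\mu_n^*(d_n).$$
The details of the construction enter the proof only through the following conditions.

### 5.3 Conditions for Efficiency

Put
$$D_n=D(d_n,P_n^*),\qquad R_n=P_0\,r_{P_n^*,P_0}(d_n)+P_0[(d_n-d_0)B].$$
The two terms of $R_n$ are the remainders $R_1$ and $R_2$ of Toth and van der Laan. Their conditions are:

**(C1)** $\delta<g_0(1)<1-\delta$ a.s., for some $\delta>0$.

**(C2)** The same bounds hold for $g_n(1)$, for a fixed $\delta>0$, with probability tending to one.

**(C3)** $R_n=o_{P_0}(n^{-1/2})$.

**(C4)** $P_0(D_n-D_0)^2=o_{P_0}(1)$.

**(C5)** With probability tending to one, $D_n$ lies in a fixed $P_0$-Donsker class.

**(C6)** $P_nD_n=o_{P_0}(n^{-1/2})$.

### 5.4 Regularity and Efficiency

We use two general facts from van der Vaart (1998).

**(F1)** (Lemma 19.24.) Suppose random functions $f_n$ lie in a $P_0$-Donsker class with probability tending to one, and $P_0(f_n-f)^2\to0$ in probability for some $f\in L^2(P_0)$. Then $(P_n-P_0)(f_n-f)=o_{P_0}(n^{-1/2})$.

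**(F2)** (Le Cam's third lemma; Lemma 25.14 and Example 6.7.) Suppose $\psi_n-\Psi(P_0)=P_nD+o_{P_0}(n^{-1/2})$ for a mean-zero $D\in L^2(P_0)$. Let $P_t$ be Hellinger differentiable with score $s$, meaning that its densities satisfy
$$\big\|\sqrt{p_t}-\sqrt{p_0}-\tfrac t2s\sqrt{p_0}\big\|_2=o(t).$$
Then, under $P_{\theta/\sqrt n}$, the sequence $\sqrt n\{\psi_n-\Psi(P_0)\}$ converges in law to $N(\theta P_0[Ds],P_0D^2)$.

The paths of Sect. 3 are Hellinger differentiable, by bounded convergence.

**Theorem 2** (Toth and van der Laan 2018.) *Assume (A1)–(A4) and (C1)–(C6). Then*
$$\Psi_n^*-\Psi(P_0)=\frac1n\sum_{i=1}^nD_0(O_i)+o_{P_0}(n^{-1/2}).$$
*Moreover, $\Psi_n^*$ is regular, and it is efficient among regular asymptotically linear estimators of $\Psi(P_0)$.*

*Proof.* Conditions (C4) and (C5) imply $D_0\in L^2(P_0)$. Identities (3) and (4) give $P_0D_n=\Psi(P_0)-\Psi_n^*+R_n$. Since $P_0D_0=0$, this rearranges to
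$$\Psi_n^*-\Psi(P_0)=P_nD_0+(P_n-P_0)(D_n-D_0)-P_nD_n+R_n.$$
The last three terms are $o_{P_0}(n^{-1/2})$, by (F1), (C6) and (C3) respectively.

Now let $\psi_n$ be any asymptotically linear estimator, with influence curve $D$. By (F2) and Theorem 1, under $P_{\theta/\sqrt n}$,
$$\sqrt n\{\psi_n-\Psi(P_{\theta/\sqrt n})\}\rightsquigarrow N\big(\theta P_0[(D-D_0)s],\,P_0D^2\big).$$
So $\psi_n$ is regular exactly when $D-D_0$ is orthogonal to every score. In particular, $\Psi_n^*$ is regular. If $\psi_n$ is regular, then $D-D_0$ is also orthogonal to $D_0$, which is a limit of scores. Hence
$$P_0D^2=P_0D_0^2+P_0(D-D_0)^2\ge P_0D_0^2.\qquad∎$$

### 5.5 Paths with Unbounded Scores

Regularity is sometimes defined over all Hellinger differentiable paths. Only Lemma 2 needs a further argument to accommodate them.

**Lemma 3** *Assume (C1). Lemma 2, and hence Theorems 1 and 2, remain true if the paths are enlarged to all Hellinger differentiable families in $\mathcal M$ for which $P_t[c(0)^2+c(1)^2]$ is bounded on a neighborhood of $t=0$.*

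*Proof.* Choose a version of $P_0(\cdot\mid W=w)$ satisfying (C1) for every $w$. Then $\phi_0$ is bounded and $P_tF^2=O(1)$. The score has mean zero and finite variance (van der Vaart 1998, Lemma 25.14). So $Fs$ is integrable, which is all the domination used in Theorem 1. It remains to check (5) and (6).

Put $\xi_t=\sqrt{p_t}-\sqrt{p_0}-\frac t2s\sqrt{p_0}$. Then
$$p_t-p_0-tsp_0=\xi_t(\sqrt{p_t}+\sqrt{p_0})+\tfrac t2s\sqrt{p_0}\,(\sqrt{p_t}-\sqrt{p_0}).$$
Take absolute values, multiply by $F$, and integrate. By Cauchy–Schwarz, the first term contributes $o(t)$. Splitting at $F=M$, the second contributes at most
$$M\,O(t^2)+O(|t|)\,\{P_0[s^2I(F>M)]\}^{1/2},$$
with constants free of $M$. Dividing by $|t|$, and letting $t\to0$ and then $M\to\infty$, proves (5).

Let $\Delta(W)$ be the $L^1$ distance between the conditional laws of $O$ given $W$ under $P_t$ and $P_0$. Integrating $I(Z=z)$ and $I(Z=z)\{Y-\mu_t(z)\}$ against their difference gives
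$$|g_t(z)-g_0(z)|\le\Delta,\qquad g_0(z)\,|\mu_t(z)-\mu_0(z)|\le\Delta.$$
Hence $|r_{P_0,P_t}(z)|\le\Delta^2/\delta^2$.

Write $H(P,Q)=\|\sqrt p-\sqrt q\|_2$, and let $\tilde P_t$ combine the $P_t$-law of $W$ with $P_0(\cdot\mid W)$. Marginalization decreases $H$, so $H(\tilde P_t,P_0)\le H(P_t,P_0)$. The $L^1$ distance between two laws is at most $2H$. Applying this given $W$, and then the triangle inequality, yields
$$P_t\Delta^2\le4H^2(P_t,\tilde P_t)\le16H^2(P_t,P_0)=O(t^2).$$
With (4), this proves (6). ∎

## 6 Discussion

We have proved the efficiency theorem for the optimal intent-to-treat value from two identities, (3) and (4). Applied at the estimate, they give asymptotic linearity. Applied along a path, they give (7), from which both bounds on the optimal value follow. The lower bound also explains the term $-\tau_0\{c(d_0)-K\}$ in the gradient: perturbing the covariate distribution changes the cost of $d_0$, and each unit of budget is worth $\tau_0$ at the margin.

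The proof uses less than the theorem assumes. From (A3) it uses only that $S^{-1}$ exists near $\kappa$ and is continuous at $\kappa$, so neither Lipschitz condition is needed. From (A4) it uses only $\Pr_0(T=\tau_0)=0$. The added cost $c_b$ need not be bounded away from zero, and the same argument covers a binding budget, a slack budget and the boundary between them. As in the original theorem, (C3)–(C6) remain hypotheses, to be verified for the particular learning algorithms used.

## References

Bonnans, J. F., & Shapiro, A. (2000). *Perturbation analysis of optimization problems*. New York: Springer.

Dantzig, G. B. (1957). Discrete-variable extremum problems. *Operations Research*, *5*(2), 266–288.

Feng, K., Hong, H., & Nekipelov, D. (2024). Statistical inference of optimal allocations I: Regularities and their implications. arXiv:2403.18248.

Gol'shtein, E. G. (1972). *Theory of convex programming*. Providence: American Mathematical Society.

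Kallus, N. (2023). Treatment effect risk: Bounds and inference. *Management Science*, *69*(8), 4579–4590.

Khandamiryan, G., & Semenova, V. (2026). Adaptive estimation of aggregated values of conditional linear programs. arXiv:2606.08359.

Luedtke, A., & van der Laan, M. (2016a). Optimal individualized treatments in resource-limited settings. *International Journal of Biostatistics*, *12*(1), 283–303.

Luedtke, A., & van der Laan, M. (2016b). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, *44*(2), 713–742.

Milgrom, P., & Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica*, *70*(2), 583–601.

Park, S., Lu, W., & Yang, S. (2026). Sharp sensitivity bounds and maximin policy learning under violations of principal ignorability. arXiv:2611.33585.

Qiu, H., Carone, M., & Luedtke, A. (2022). Individualized treatment rules under stochastic treatment cost constraints. *Journal of Causal Inference*, *10*(1). arXiv:2201.06669.

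Qiu, H., Carone, M., Sadikova, E., Petukhova, M., Kessler, R. C., & Luedtke, A. (2021). Optimal individualized decision rules using instrumental variable methods. *Journal of the American Statistical Association*, *116*, 174–191.

Robins, J. M., Rotnitzky, A., & Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, *89*, 846–866.

Toth, B. (2016). *Targeted learning of individual effects and individualized treatments using an instrumental variable*. PhD dissertation, U.C. Berkeley.

Toth, B., & van der Laan, M. (2018). Targeted learning of optimal individualized treatment rules under cost constraints. In K. E. Peace et al. (Eds.), *Biopharmaceutical Applied Statistics Symposium* (Chap. 1). Springer. doi:10.1007/978-981-10-7820-0_1.

van der Laan, M., & Rose, S. (2011). *Targeted learning: Causal inference for observational and experimental data*. New York: Springer.

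van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.
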